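# On the number of solutions and the complexity of linear generalized semi-infinite problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Still showed that at a solution of a generic linear generalized semi-infinite problem in $n$ variables, exactly $n$ of the $p$ upper level constraints are active. We ask whether choosing these constraints is the only difficulty of the problem, and whether this difficulty can be avoided. All index sets are assumed nonempty. The largest possible number of strict local minimizers of a solvable problem is exactly $\binom pn$. For fixed $n\ge2$, the largest possible number of points that are the unique global minimizer of some linear objective has order $p^{n-1}$. A problem with rational data can be solved in time $\min\{2^p,(p+1)^n\}$ times a polynomial in the input length, whatever the size of the lower level. Under the Strong Exponential Time Hypothesis, neither exponent can be reduced by a constant factor, even for two-dimensional index sets.

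**Keywords:** Generalized semi-infinite programming, bilevel programming, reverse convex constraints, number of minimizers, parameterized complexity.

**Mathematics Subject Classification 2020:** 90C34, 90C26, 90C60, 52B05

## 1 Introduction

This paper deals with the linear generalized semi-infinite problem

$$\text{(LGSIP)}:\quad \min\ c^Tx\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid G_l(x,y)\ge0\ \text{ for all } y\in Y(x),\ l=1,\dots,p\},$$

$$Y(x)=\{y\in\mathbb R^m\mid Ax+By-b\ge0\}.$$

Here $c\neq0$, the functions $G_l$ are affine, and $b\in\mathbb R^q$. Ordinary linear constraints on $x$ are counted among the $p$ constraints. With the $l$-th constraint we associate the lower level problem

$$Q_l(x):\quad \min_y\ G_l(x,y)\quad\text{s.t.}\quad y\in Y(x),$$

and we denote its value by $v_l(x)$. Our standing assumption is the following.

**(A)** Every problem $Q_l(x)$, $x\in\mathbb R^n$, has a solution.

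This is essentially the requirement that all sets $Y(x)$ are nonempty, which follows from assumption AL$_3$ in [16]. Indeed, if they are nonempty and some $Q_l(x)$ is unbounded, then $Q_l(x)$ is unbounded for all $x$, and $M=\emptyset$.

Stein and Still [16] wrote (LGSIP) as a linear bilevel problem with $p$ followers. By their Theorem 3, generically exactly $n$ upper level constraints are active at a local solution. They proposed to solve the problem by the method of Bard and Moore [1], which branches over the $pq$ complementarity conditions of the followers. Their theorem suggests another search space, the $\binom pn$ possible active sets, in which $m$ and $q$ do not appear. This leads to our question.

> Is the choice of the $n$ active constraints the whole difficulty of (LGSIP), and can one do substantially better than to try all choices?

For general linear bilevel problems a small upper level does not help. They are NP-hard with one upper level variable and no coupling constraints [17]. The tractability results in [3, 8] bound the number of variables or constraints of the follower, which for (LGSIP) are $pm$ and $pq$. Problems of type (LGSIP) also occur as robust linear programs with decision-dependent uncertainty, and these are NP-hard [12].

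The closest earlier work concerns reverse convex constraints, since the functions $v_l$ are convex. Ueing [18] had the idea of finding local minimizers by reversing the objective together with a subset of the constraints. Hillestad and Jacobsen [5] studied the convex hull of such feasible sets and its polyhedrality. Kovalev [9] bounded the number of components of the complement of $p$ convex sets by $\sum_{k\le n}\binom pk$, and Lawrence and Morris [10] studied the case of a finite complement. Our Theorem 1 is a nonsmooth form of Ueing's principle. Theorem 4 combines it with the induction on the dimension that is familiar from bounds of Kovalev's type. To our knowledge, the resulting running time and Theorems 2, 3 and 5 are new. None of the results needs a genericity assumption.

Section 2 shows that there are at most $\binom pn$ strict local minimizers. In Section 3 we construct solvable problems with $m=2$ in which every choice of $n$ constraints yields its own strict local minimizer.

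In Section 4 the objective varies. At most $2\binom p{n-1}$ points can be unique global minimizers, and for fixed $n\ge 2$ the order $p^{n-1}$ is attained. For ordinary linear programs the corresponding order is $p^{\lfloor n/2\rfloor}$ [11].

Section 5 gives the algorithm. It also proves, under the Strong Exponential Time Hypothesis, that the exponents in its running time cannot be improved by a constant factor.

## 2 Reversal of the active constraints

By linear programming duality and (A), each $v_l$ is the maximum of finitely many affine functions, one for each vertex of the dual feasible set of $Q_l$. Hence

$$M=\{x\mid v_l(x)\ge0,\ l=1,\dots,p\} \tag{1}$$

is a finite union of polyhedra. Our examples will be given in the *standard form*

$$x\ge0,\qquad w_l(x)\ge0,\quad l=1,\dots,k, \tag{2}$$

where each $w_l$ is the maximum of an explicit list of affine functions.

**Lemma 1** *The set (2) is the feasible set of a problem (LGSIP) with $m=2$ and $p=n+k$ that satisfies (A). For rational data this problem can be written down in polynomial time.*

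PROOF. Let $K$ be the largest absolute value of a coefficient in the lists, and put $u(x)=K(1+x_1+\dots+x_n)$. Then $|w_l(x)|\le u(x)$ for $x\ge0$. Define

$$G_l(x,y)=y_2+2ly_1+2l^2u(x),\qquad Y(x)=\{y\in\mathbb R^2\mid G_l(x,y)\ge w_l(x),\ l=1,\dots,k\},$$

and take $x_1,\dots,x_n$ as the remaining upper level functions. The set $Y(x)$ is given by one linear inequality for each listed function. It is never empty, and $v_l\ge w_l$. Thus (A) holds.

For $x\ge0$, the point $y=(-2lu(x),\ w_l(x)+2l^2u(x))$ satisfies

$$G_j(x,y)=w_l(x)+2(j-l)^2u(x)\ge w_j(x)\quad\text{for all } j,$$

with equality for $j=l$. So $v_l(x)=w_l(x)$ for $x\ge0$. □

For $L\subset\{1,\dots,p\}$ we reverse the constraints in $L$ and drop the others:

$$K_L=\{x\mid v_l(x)\le0,\ l\in L\}=\{x\mid \text{there are } y_l\in Y(x) \text{ with } G_l(x,y_l)\le0,\ l\in L\}.$$

Extend $c^1=c$ to a basis $c^1,\dots,c^n$ of $\mathbb R^n$. Let $x^L$ be the point of $K_L$ at which $((c^1)^Tx,\dots,(c^n)^Tx)$ is lexicographically *largest*, if there is one. By the second description of $K_L$, this point is found by linear programming.

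**Theorem 1** *Let $M$ be given by (1) with convex functions $v_l:\mathbb R^n\to\mathbb R$, and let $\overline x$ be a strict local minimizer of $c^Tx$ on $M$. Then there is a set $L$ of $n$ indices, all active at $\overline x$, with the following properties.*

*(a) $c=\sum_{l\in L}\mu_ls_l$ with $\mu_l\ge0$ and linearly independent subgradients $s_l\in\partial v_l(\overline x)$.*

*(b) $\overline x=x^L$.*

*In particular, there are at most $\binom pn$ strict local minimizers.*

PROOF. Choose $s_l\in\partial v_l(\overline x)$ for each active $l$, so that

$$v_l(x)\ge s_l^T(x-\overline x)\quad\text{for all }x. \tag{3}$$

Let $C=\{d\mid s_l^Td\ge0 \text{ for all active } l\}$. For $d\in C$ and small $t>0$ we have $\overline x+td\in M$. Hence $c^Td>0$ on $C\setminus\{0\}$. So $C$ contains no line, and the $s_l$ span $\mathbb R^n$.

For small $\varepsilon>0$, the vector $c_\varepsilon=\sum_i\varepsilon^{i-1}c^i$ still satisfies $c_\varepsilon^Td\ge0$ on $C$. By the theorems of Farkas and Carathéodory, $c_\varepsilon$ lies in the cone generated by a basis $\{s_l\mid l\in L\}$. The same $L$ occurs along a sequence $\varepsilon\downarrow0$, and passing to the limit gives (a).

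We have $\overline x\in K_L$. For $x\in K_L$, inequality (3) yields $c_\varepsilon^T(x-\overline x)\le0$ along this sequence. This proves (b). □

The bound depends on the fact that the $l$-th follower minimizes $G_l$ itself. An arbitrarily small deviation destroys it.

**Example 1.** Let $n=p=1$, $m=2$, $N\in\mathbb N$ and $0<4\delta N^2<\varepsilon\le1$. Let the graph of $Y$ be

$$\operatorname{conv}\{(i,(-1)^i,\delta i^2)\mid i=0,\dots,2N\}+\operatorname{cone}\{(1,0,1),(-1,0,1)\}.$$

The leader minimizes $x$ subject to $G=y_2+\varepsilon y_1\ge0$. If the follower minimizes $G$, Theorem 1 allows at most one strict local minimizer.

If the follower minimizes $y_2$, then for $0\le x\le2N$ his solution runs along the polygonal line through the listed points. On this line $G$ is positive for even integers $x$ and negative for odd ones. The bilevel problem therefore has at least $N$ strict local minimizers.

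## 3 The number of local minimizers

The bound of Theorem 1 is easily reached by deleting thin slabs around $p$ hyperplanes in general position. Such a problem, however, is unbounded. We now reach the bound with problems that have a solution.

We regard $x=(x_0,\dots,x_n)\ge0$ as the coefficient vector of a polynomial. On each of $k$ consecutive intervals we require that a single monomial dominates, up to a constant factor. This is modelled on lopsided polynomials [14] and on arrangements of tropical hyperplanes [4].

Let $n,k\ge1$, put $\gamma=2(n+1)$, and let $R>\gamma^{2k}$ be an integer. Let $\tau_1,\dots,\tau_k$ be positive integers, and put $t_l=\tau_1+\dots+\tau_l$ and $t_0=0$. Define the linear functions

$$P_l(x)=\sum_{i=0}^nR^{it_l}x_i,\qquad w_{l,i}(x)=\gamma x_i-R^{-it_{l-1}}P_{l-1}(x)-R^{-it_l}P_l(x),$$

and let $w_l=\max_{0\le i\le n}w_{l,i}$ for $l=1,\dots,k$. The set of nonzero $x\ge0$ with $w_1(x),\dots,w_k(x)\ge0$ is the union of the cones

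$$W_\pi=\{x\ge0,\ x\ne0\mid w_{l,\pi_l}(x)\ge0,\ l=1,\dots,k\},\qquad \pi\in\{0,\dots,n\}^k.$$

We write $h_l(\pi)=\pi_1\tau_1+\dots+\pi_l\tau_l$ and $h_0(\pi)=0$.

**Lemma 2**

*(a) For $x\in W_\pi$ and $l=1,\dots,k$,*

$$\gamma^{-k}R^{h_l(\pi)}\le \frac{P_l(x)}{P_0(x)}\le\gamma^kR^{h_l(\pi)}. \tag{4}$$

*The cones $W_\pi$ are pairwise disjoint.*

*(b) For each of the $\binom{n+k}k$ nondecreasing sequences $\pi$, the cone $W_\pi$ contains a point $x>0$.*

PROOF. (a) Let $i=\pi_l$. From $x\ge0$ and $w_{l,i}(x)\ge0$ we get

$$x_i\le R^{-it_j}P_j(x)\le\gamma x_i\qquad\text{for } j=l-1,\ l.$$

All $P_j(x)$ are positive. So $P_l(x)/P_{l-1}(x)$ lies between $\gamma^{-1}R^{\pi_l\tau_l}$ and $\gamma R^{\pi_l\tau_l}$, and multiplying these bounds gives (4). Since $R>\gamma^{2k}$, the point $x$ determines the integers $h_l(\pi)$ through (4). These in turn determine $\pi$.

(b) Put $x_i=R^{\mu_i}$ with $\mu_i=\min_{0\le j\le k}(h_j(\pi)-it_j)$. Then $P_j(x)\le(n+1)R^{h_j(\pi)}$ for all $j$.

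Let $i=\pi_l$. The sequence $h_j(\pi)-it_j$ has the increments $(\pi_j-i)\tau_j$. They are nonpositive for $j<l$, zero for $j=l$ and nonnegative for $j>l$. Hence the minimum $\mu_i$ is attained at both $j=l-1$ and $j=l$. For these two indices $R^{-it_j}P_j(x)\le(n+1)x_i$, and therefore $w_{l,i}(x)\ge0$. □

**Theorem 2** *For all $p\ge n\ge1$ there is a problem (LGSIP) with $m=2$ that satisfies (A), has a global solution, and has exactly $\binom pn$ strict local minimizers. These are the points $x^L$ with $|L|=n$.*

PROOF. For $p=n$, minimize $x_1+\dots+x_n$ subject to $x\ge0$.

For $p>n$, take $k=p-n$ above and fix $x_0=1$. This gives a system (2) in $x_1,\dots,x_n$, to which Lemma 1 applies. By Lemma 2, its feasible set is a union of at least $\binom pn$ pairwise disjoint nonempty polyhedra in the nonnegative orthant.

Choose $c>0$ orthogonal to no edge of these finitely many polyhedra. Each polyhedron then has a unique minimizer, which is a strict local minimizer on $M$. The best of them is a global solution. By Theorem 1 there are no further strict local minimizers, and each set $L$ is used exactly once. □

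## 4 The number of global minimizers

Call a point of $M$ *exposed* if it is the unique global minimizer of some linear function on $M$. If $M$ is bounded, the exposed points are the vertices of the polytope $\operatorname{conv}M$. Let $V(n,p)$ be the supremum of the number of exposed points over all problems (LGSIP) satisfying (A), with $m$ and $q$ arbitrary.

Many local minimizers need not give many exposed points. The next lemma shows that one more linear constraint changes this for the sets of Section 3. It selects a large layer of sequences $\pi$ by a pigeonhole argument in the spirit of Behrend [2].

**Lemma 3** *Let $n,k,\Lambda\ge1$ be integers. There are a compact set $Z\subset\mathbb R^n$ in standard form with $n+k+2$ constraints in total, a set $\Pi$ with*

$$|\Pi|\ge\binom{n+k}k\Big/(4n^2k^3),$$

*and affine functions $\ell_\pi$, $\pi\in\Pi$, nonnegative on $Z$, such that the following holds.*

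*(a) For each $\pi\in\Pi$ there is a point $x\in Z$ with $\ell_\pi(x)\le1$.*

*(b) For each $x\in Z$ there is at most one $\pi\in\Pi$ with $\ell_\pi(x)\le\Lambda$.*

*All data are rational and can be computed in time polynomial in $\binom{n+k}k$ and $\log\Lambda$.*

PROOF. In the construction of Section 3 we choose

$$D=nk^2+1,\qquad \tau_l=D+k+1-l,\qquad R=(\Lambda+1)k\gamma^{2k}.$$

Let $S_l(\pi)=\pi_1+\dots+\pi_l$. Dividing $h_l(\pi)$ by $D$ gives the quotient $S_l(\pi)$ and the remainder $\sum_{j\le l}(k+1-j)\pi_j<D$. For $l=k$ this remainder equals $S_1(\pi)+\dots+S_k(\pi)$. We claim that for all $\pi,\pi'\in\{0,\dots,n\}^k$,

$$\pi'\ne\pi,\quad h_k(\pi')\ge h_k(\pi)\quad\Longrightarrow\quad h_l(\pi')\ge h_l(\pi)+1\ \text{ for some } l. \tag{5}$$

Suppose instead that $h_l(\pi')\le h_l(\pi)$ for all $l$, with equality for $l=k$. Comparing quotients gives $S_l(\pi')\le S_l(\pi)$ for all $l$. Comparing remainders for $l=k$ gives $\sum_lS_l(\pi')=\sum_lS_l(\pi)$. Hence $\pi'=\pi$, and (5) is proved.

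The function $h_k$ takes at most $(nk+1)D\le4n^2k^3$ values. Let $H$ be its most frequent value on the nondecreasing sequences. Let $\Pi$ be the set of nondecreasing $\pi$ with $h_k(\pi)=H$. Then $\Pi$ has the stated size.

We substitute $x_0=1-x_1-\dots-x_n$, so that $P_0=1$, and define

$$Z=\{x\mid x_0,\dots,x_n\ge0,\ \ w_1(x),\dots,w_k(x)\ge0,\ \ P_k(x)\ge\gamma^{-k}R^H\},$$

$$\ell_\pi(x)=\frac1{k\gamma^k}\sum_{l=1}^kR^{-h_l(\pi)}P_l(x).$$

By (4), the set $Z$ is the union of those sets $W_{\pi'}\cap\{P_0=1\}$ for which $h_k(\pi')\ge H$.

Let $\pi\in\Pi$. By Lemma 2(b), $Z$ meets $W_\pi$, and there (4) gives $\ell_\pi\le1$. This is (a). If $x\in Z$ lies in $W_{\pi'}$ with $\pi'\neq\pi$, then (4) and (5) give $\ell_\pi(x)\ge R/(k\gamma^{2k})>\Lambda$. This is (b).

Finally, $\Pi$ is found by listing the nondecreasing sequences. All numbers have length polynomial in $n$, $k$ and $\log\Lambda$, and $n+k\le\binom{n+k}k$. □

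**Theorem 3**

*(a) $V(n,p)\le2\binom p{n-1}$. The same bound holds for every set (1) with convex functions $v_l:\mathbb R^n\to\mathbb R$.*

*(b) $V(n,p)\ge\big\lfloor\frac{p-1}{2n-2}\big\rfloor^{\,n-1}$ for $n\ge2$.*

*(c) $V(n,p)\ge\binom{p-2}n\big/(4p^5)$ for $p\ge n+3$.*

*The lower bounds hold already for $m=2$. In particular, $V(n,p)=\Theta(p^{n-1})$ for fixed $n\ge2$, and $\max_nV(n,p)$ equals $2^p$ up to a factor polynomial in $p$.*

PROOF. (a) Let $\overline x$ be the unique minimizer of $c^Tx$ on $M$, and take $L$, $s_l$, $\mu_l$ from Theorem 1. We show that for some $i\in L$ and some sign, $\overline x$ is the unique minimizer of $\pm x_1$ on $M\cap K_{L\setminus\{i\}}$. These auxiliary problems do not involve $c$, and there are only $2\binom p{n-1}$ of them.

Let $i\in L$, let $x\ne\overline x$ lie in $M\cap K_{L\setminus\{i\}}$, and put $d=x-\overline x$. By the choice of $\overline x$ and by (3),

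$$c^Td>0,\qquad s_l^Td\le0\quad\text{for } l\in L\setminus\{i\}. \tag{6}$$

If $\mu_i=0$ for some $i$, then (6) is impossible for this $i$. So $M\cap K_{L\setminus\{i\}}=\{\overline x\}$, and we are done.

Otherwise write the first unit vector as $e_1=\sum_{l\in L}\eta_ls_l$. Choose $i$ and the sign so that

$$\theta:=\pm\eta_i/\mu_i=\max_{l\in L}|\eta_l|/\mu_l>0.$$

Then

$$\pm e_1=\theta c-\sum_{l\in L\setminus\{i\}}(\theta\mu_l\mp\eta_l)\,s_l,$$

and the coefficients in parentheses are nonnegative. Thus (6) gives $\pm d_1>0$, as required.

(b) Let $N=\lfloor(p-1)/(2n-2)\rfloor$. We may assume $N\ge1$. Choose $\varepsilon>0$ with $\varepsilon nN^2<1/2$. For $j=1,\dots,n-1$ we require

$$x_j\in\{i+\varepsilon i^2\mid i=0,\dots,N-1\}.$$

This takes two bounds, together with one constraint $\max\{\alpha-x_j,\ x_j-\alpha'\}\ge0$ for each gap $(\alpha,\alpha')$. With $s=x_1+\dots+x_{n-1}$ we further require

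$$f_r(x):=x_n-2rs+r^2\ge0,\qquad r=0,\dots,(n-1)(N-1).$$

This is a system in standard form with $2(n-1)N+1\le p$ constraints. Repeating a constraint makes their number equal to $p$.

The feasible set consists of $N^{n-1}$ half-lines in the direction $e_n$, indexed by $(i_1,\dots,i_{n-1})$. On such a half-line, the unique integer nearest to $s$ is $\sum_ji_j$. Since $f_r=x_n-s^2+(s-r)^2$, the zeros of $f_r$ on $M$ are exactly the endpoints of the half-lines with $\sum_ji_j=r$.

Fix one of these endpoints, with indices $\overline\imath_j$. On the zeros of $f_r$ in $M$ we have

$$\sum_{j=1}^{n-1}\frac{x_j}{1+2\varepsilon\overline\imath_j}=\text{const}+\varepsilon\sum_{j=1}^{n-1}\frac{(i_j-\overline\imath_j)^2}{1+2\varepsilon\overline\imath_j}.$$

Adding a small positive multiple of the left-hand side to $f_r$ gives an objective whose only minimizer on $M$ is the fixed endpoint. So all $N^{n-1}$ endpoints are exposed.

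(c) Apply Lemma 3 with $k=p-n-2$ and $\Lambda=1$. Each $\ell_\pi$ attains its minimum over the polytope $\operatorname{conv}Z$ at a vertex. This vertex lies in $Z$ and satisfies $\ell_\pi\le1$. By Lemma 3(b), different $\pi$ give different vertices. □

**Remark.** For each vertex $u$ in (c), choose an objective $c_u$ whose only minimizer on $Z$ is $u$. Adding the single constraint $\max_uc_u^T(u-x)\ge0$ leaves only the vertices feasible. Hence, in a suitable dimension, the complement of a union of $p$ open convex sets can be a finite set of $2^p/p^{O(1)}$ points. By Theorem 1 such a set never has more than $2^p$ points. This determines the exponential rate, for open sets in unrestricted dimension, in the covering problem of [10].

## 5 An algorithm and its optimality

In this section the data are rational, and $\sigma$ denotes their binary length. The exponents in $\sigma^{O(1)}$ do not depend on $n,p,m,q$.

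**Theorem 4** *For a problem (LGSIP) satisfying (A), one can decide whether it is infeasible or unbounded, and otherwise compute a global solution, in time*

$$\sum_{k=0}^n\binom pk\cdot\sigma^{O(1)}\ \le\ \min\{2^p,(p+1)^n\}\cdot\sigma^{O(1)}.$$

PROOF. By duality, $M$ is a finite union of polyhedra $P=\{x\mid\alpha_l^Tx\ge\beta_l,\ l=1,\dots,p\}$. Their coefficients can be taken to be integers, bounded in absolute value by a number $\Delta$ computable in polynomial time. We use these polyhedra only in the analysis.

A finite optimal value is attained, and it is a rational number of polynomial length. By bisection and continued fractions (see [15]), it therefore suffices to solve polynomially many feasibility problems with one additional constraint $c^Tx\le t$. Replacing $p$ by $p+1$ at most doubles the sum in the theorem. So it remains to find a point of $M$ whenever there is one.

*Choice of coordinates.* Put $\theta=n!\,(n\Delta)^n+1$ and substitute $Ux$ for $x$, where $U=(\theta^{ij})_{i,j=1}^n$. We claim that in the new coordinates the following holds.

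> (∗) If $r$ of the normals $\alpha_l$ are linearly independent, then so are the vectors formed by their first $r$ components.

To see this, identify an old normal $\alpha$ with the polynomial $\alpha(\xi)=\sum_i\alpha_i\xi^i$. Its new components are $\alpha(\theta),\dots,\alpha(\theta^n)$. For independent normals $\alpha^1,\dots,\alpha^r$ consider the integer polynomial $\det(\alpha^j(\xi^i))_{i,j\le r}$.

This polynomial is not zero. Indeed, after invertible linear combinations the $\alpha^j$ have degrees $d_1<\dots<d_r$, and then exactly one term of the Leibniz expansion has the top degree $\sum_iid_i$. The coefficients of the polynomial are smaller than $\theta$ in absolute value, so the integer $\theta$ is not a root. This proves (∗).

*The candidates.* Let $\Delta'=n\theta^{n^2}\Delta$, which bounds the new coefficients, and let $\Omega=n\cdot n!\,(\Delta')^n$. Define the affine spaces

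$$E_k=\{x\mid x_i=-\Omega^{\,n+1-i}\ \text{ for } i>k\},\qquad k=0,\dots,n.$$

The algorithm proceeds as follows.

1. Test whether the single point of $E_0$ lies in $M$.
2. For $k=1,\dots,n$ and each $L$ with $|L|=k$, compute the lexicographic maximizer of $(x_k,\dots,x_1)$ on $K_L\cap E_k$. If it exists, test whether it lies in $M$.
3. If all tests fail, report $M=\emptyset$.

Each candidate is computed and tested in polynomial time by linear programming.

*Correctness.* Let $M\ne\emptyset$, and let $k$ be minimal with $M\cap E_k\ne\emptyset$. If $k=0$, step 1 succeeds. Let $k\ge1$, and let $P$ be one of the polyhedra that meet $E_k$.

By Cramer's rule, $P\cap E_k$ contains a point with $|x_k|\le\Omega^{n+1-k}$. Since $P$ is convex and misses $E_{k-1}$, the function $x_k$ is bounded below on $P\cap E_k$.

Take a basic optimal dual solution for the minimization of $x_k$ on $P\cap E_k$. It writes $e_k\in\mathbb R^k$ as a positive combination of $r$ normals, truncated to their first $k$ components and linearly independent. If $r<k$, the first $r$ components of this combination vanish, contrary to (∗). Hence $r=k$, and by complementary slackness the minimizer on $P\cap E_k$ is unique.

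Thus $x_k$ attains its minimum on $M\cap E_k$ at finitely many points, and each of them is a strict local minimizer. By Theorem 1, applied in $E_k$, each of them is a candidate in step 2. □

For $m=1$ the problem is easier. Fixing which lower level constraints give the endpoints of the interval $Y(x)$ leaves $O(q^2)$ linear programs. We now show that for $m=2$ no essential improvement of Theorem 4 can be expected.

The *Strong Exponential Time Hypothesis* (SETH, cf. [6]) states that for every $\eta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

We also use the *sparsification lemma* [7]. For all $\kappa$ and $\eta>0$ there is a constant $C$ with the following property. Every $\kappa$-CNF formula in $N$ variables can be written, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ such formulas in the same variables, each with at most $CN$ clauses.

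**Theorem 5** *Assume SETH, and let $0<\varepsilon<1$. Consider the problems (LGSIP) with $m=2$ that satisfy (A) and have a global solution. No algorithm decides for these problems whether the optimal value is zero in time*

*(a) $2^{(1-\varepsilon)p}\,\sigma^{O(1)}$, or*

*(b) $\varphi(n)\,p^{(1-\varepsilon)n}\,\sigma^{O(1)}$, where $\varphi$ is an arbitrary function.*

PROOF. Take a $\kappa$-CNF formula with $N$ variables and $N'$ distinct clauses. Let $a,k,r,g$ be positive integers with

$$2^r\le\binom{a+k}k\Big/(4a^2k^3). \tag{7}$$

Let $Z\subset\mathbb R^a$, $\Pi$ and $\ell_\pi$ be given by Lemma 3 with $\Lambda=\kappa g$. By (7) we may identify $\{0,1\}^r$ with a subset of $\Pi$.

Split the Boolean variables into $\nu=\lceil N/r\rceil$ blocks of size $r$, adding dummy variables if necessary. Split the clauses into $\lceil N'/g\rceil$ groups of size at most $g$. A group involves a set $J$ of at most $\Lambda$ blocks. Let $\mathcal S$ be the set of assignments $(\pi^j)_{j\in J}$ to these blocks that satisfy all clauses of the group. If some $\mathcal S$ is empty, the formula is unsatisfiable. Otherwise consider the problem

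$$\begin{aligned}\min\ z\quad\text{s.t.}\quad&z\ge0,\qquad x^1,\dots,x^\nu\in Z,\\ &\max_{(\pi^j)\in\mathcal S}\Big(z+|J|-\sum_{j\in J}\ell_{\pi^j}(x^j)\Big)\ge0\quad\text{for every group.}\end{aligned} \tag{8}$$

It is in standard form, and it has a solution because $Z$ is nonempty and compact. By Lemma 1 it is a problem (LGSIP) with $m=2$ and

$$n=a\nu+1,\qquad p=(a+k+2)\nu+\lceil N'/g\rceil+1.$$

The value of (8) is zero if and only if the formula is satisfiable. Given a satisfying assignment $(\pi^j)$, choose $x^j\in Z$ with $\ell_{\pi^j}(x^j)\le1$. Then $z=0$ is feasible.

Conversely, take a feasible point with $z=0$. Since the $\ell_\pi$ are nonnegative on $Z$, every group has an assignment in $\mathcal S$ with $\ell_{\pi^j}(x^j)\le\Lambda$ for all $j\in J$. By Lemma 3(b), the assignments of different groups agree on common blocks. Together they satisfy the formula.

(a) Take $k=a$. Since $\binom{2a}a\ge4^a/(2a+1)$, condition (7) admits $r=2a-O(\log a)$. Fix $a$ and $r$ with $(2a+2)/r\le1+\varepsilon/4$. Apply the sparsification lemma with $\eta=\varepsilon/4$, and fix $g\ge4C/\varepsilon$.

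For each of the sparse formulas, problem (8) is constructed in time polynomial in $N$, and it has $p\le(1+\varepsilon/2)N+O(1)$. An algorithm as in (a) would decide the original formula in time

$$2^{\varepsilon N/4}\,2^{(1-\varepsilon)(1+\varepsilon/2)N}N^{O(1)}\le2^{(1-\varepsilon/4)N}N^{O(1)}.$$

This holds for every $\kappa$, contrary to SETH.

(b) Take $g=1$, and fix $a\ge4$ with $(1-\varepsilon)a\le(1-\varepsilon/2)(a-3)$. Let $\nu$ be a constant, to be chosen below. After adding fewer than $\nu$ dummy variables we have $N=r\nu$.

The right-hand side of (7) is at least $k^{a-3}/(4a^2a!)$. So (7) holds for some $k=\Theta(2^{r/(a-3)})$. Now $n$ is constant. Since $N'$ is polynomial in $N$, we have $p=O(k)$, and therefore

$$p^{(1-\varepsilon)n}=O\big(2^{(1-\varepsilon/2)N+r}\big).$$

Moreover, $\binom{a+k}k=O(2^{4r})$ and $|\mathcal S|\le2^{\kappa r}$. Hence the length of (8) and the time to construct it are $O(2^{C_1r})$, where $C_1$ does not depend on $\nu$.

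An algorithm as in (b) would thus decide the formula in time $O(2^{(1-\varepsilon/2)N+C_2N/\nu})$, where $C_2$ does not depend on $\nu$ either. For $\nu\ge4C_2/\varepsilon$ this is $O(2^{(1-\varepsilon/4)N})$. Again $\kappa$ was arbitrary, contrary to SETH. □
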